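# Does a Seller Prefer a Forgetful Customer? An Exact Solution to Search with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how a seller's optimal revenue depends on the memory of a customer who draws up to $T$ i.i.d. outside alternatives at a cost and can recall only the last $k$. We first solve the customer's problem. When alternatives are independent, arrive in a fixed order, and reveal on arrival how their value will change, a scalar index is a sufficient state. With finite memory, this gives a product formula for the probability that the customer returns to the seller. In the model of Hu and Xiao (2025), we then show that longer memory lowers revenue when the distribution of alternatives is smooth and log-concave and one of three further conditions holds. The uniform case is covered at every search cost. For unrestricted distributions, the ranking can reverse: for any two memory lengths, the longer one can raise revenue by an arbitrarily large factor. Finally, if the density is positive at the reservation value $\check u$, the seller's gain over her limiting posted price revenue is of exact order $G(\check u)^T/k$.

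**Key words:** search theory, finite memory, index policy, dynamic mechanism design, option contract

## 1. Introduction

A customer who shops around can seldom keep every offer open. Quotes lapse, reservations expire, and earlier visits are forgotten. A seller who lets the customer leave, perhaps against a deposit, should therefore care about how long rival offers stay available to him.

Hu and Xiao (2025) show that a menu of American options is optimal for such a seller. For a customer who recalls his last $k$ draws, they prove that her revenue decreases in the horizon $T$, and they analyze the effect of the search cost. They also show that the customer's value of search increases in $k$. We ask the corresponding question for the seller: does she prefer a forgetful customer?

The obstacle is that deposits and revenue depend on a dynamic program whose state lists the remembered alternatives. Keeping track of the best one is not enough, because a worse but fresher alternative lets the customer search for longer. Our results are as follows.

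First, we remove this obstacle. For independent alternatives that arrive in a fixed order, each with a schedule of future values revealed on arrival, a collection of options is worth exactly as much as its most valuable member held alone (Theorem 1). With finite memory and i.i.d. alternatives, the customer's value and his probability of returning then follow from a recursion in one variable (Theorem 2).

Second, we use the recursion to compare memory lengths. Longer memory leaves more rivals in the final comparison, but it also makes the customer less willing to settle early. The first effect dominates when the distribution of alternatives is smooth and log-concave and, in addition, it is convex, or its log-odds are concave, or memory is not too short (Theorem 3). For general distributions the second effect can dominate by any factor (Theorem 4).

Third, when the density is positive at the reservation value, we sharpen Hu and Xiao's exponential bound on the convergence of revenue to an exact order, uniformly in $k$ (Theorem 5).

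Section 2 reviews related work, and Section 3 gives the model. Section 4 solves the customer's problem, Section 5 studies the seller's revenue, and Section 6 concludes. All proofs are in the appendix.

## 2. Literature Review

Our work is related to two streams of research. The first concerns selling to a customer who searches. Armstrong and Zhou (2016) study exploding offers, buy-now discounts and deposits. Zorc and Tsetlin (2020) show that holding an offer with a long deadline makes a searcher more selective, an effect that also appears here. The closest paper is Hu and Xiao (2025). The model and the optimal mechanism in Section 3 are theirs.

The second stream concerns optimal stopping with imperfect recall. The cases of no recall and perfect recall are classical; see Lee and Li (2022) for a comparison. Between these extremes, Saito (2001) shows that an offer reserved for a limited time should not be accepted before it matures, and Janssen and Parakhonyak (2008) characterize search with a cost of returning. Boshuizen (1989), Marshall et al. (2020) and Benomar et al. (2024) compare a searcher with a prophet under windows or decay. Kesselheim et al. (2019) solve a best-choice problem with departures, where only the best candidate so far matters. When values deteriorate and the searcher also chooses the order, the problem is NP-hard, and Amanatidis et al. (2024) give approximations. To our knowledge, the exact reduction in Theorem 1 and the formula in Theorem 2 for $1<k<T$ are new.

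Our product formula resembles that of Whittle (1980) for the derivative of a bandit's value with respect to a retirement reward. In that work, as in Weitzman (1979), unused options do not change. Here they expire.

## 3. Model

A seller (she) offers a product to a customer (he) with private valuation $u\sim F$. The distribution $F$ has a continuous positive density $f$ on $[0,1]$ and an increasing failure rate. Write $\bar F=1-F$, $p(u)=\bar F(u)/f(u)$ and $\lambda(u)=u-p(u)$. Monotonicity is meant in the weak sense throughout.

In each period $t=1,\dots,T$, the customer may pay $s$ to draw an outside alternative $v_t$. The draws are i.i.d. with distribution $G$ on $[0,1]$, independent of $u$, and $0<s<\mathbb E v$. With memory $k$, the best available alternative is $\omega_t(v_{[t]})=\max_{(t-k)^+<\tau\le t}v_\tau$. If he can fall back on utility $u\ge0$ at any time, his value from searching in period $t$ is

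$$\phi_t(u,v_{[t-1]})=\mathbb E_{v_t}\big[u\vee\omega_t(v_{[t]})\vee\phi_{t+1}(u,v_{[t]})\big]-s,\qquad \phi_{T+1}=u. \tag{1}$$

Let $\xi_1(u)$ be the right derivative of $\phi_1(u)$. Let $\check u\in(0,1)$ solve $\mathbb E(v-\check u)^+=s$, and put $\gamma=G(\check u)<1$ and $\bar G=1-G$. Define $\underline u$ and $\hat u$ by $\lambda(\underline u)=0$ and $\lambda(\hat u)=\check u$.

The seller commits to a mechanism before search starts and does not observe the draws. For continuous $G$, Hu and Xiao (2025, Lemma 1, Proposition 3 and Theorem 1) show that $\xi_1$ is the probability of eventually taking the fallback, and that the following mechanism is optimal. Types below $\underline u$ do not participate. A type $u\in[\underline u,\hat u]$ pays the deposit

$$D(u)=\phi_1(\lambda(u))-\phi_1(0)-\int_{\underline u}^u\xi_1(\lambda(\nu))\,d\nu \tag{2}$$

for the right to buy at price $p(u)$. Higher types take the contract of $\hat u$ and buy at once. The revenue is

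$$\bar\Phi(T,k)=\mathbb E_u\big[\lambda(u)^+\vee\phi_1(\lambda(u)^+)\big]-\phi_1(0). \tag{3}$$

When $G$ has atoms, we take (2) and (3) as definitions.

## 4. The Customer's Search Problem

### 4.1. An Index for Perishable Alternatives

We begin with a more general problem. An *option* is a vector $y=(y_0,\dots,y_T)\in[0,1]^{T+1}$, where $y_\sigma$ is the utility of taking it in period $\sigma$. The fallback is the constant vector $u\mathbf 1$. The draw in period $t$ reveals an option $Y_t=(Y_{t,\sigma})_\sigma$. The vectors $Y_1,\dots,Y_T$ are independent but need not be identically distributed.

Finite memory is the case $Y_{t,\sigma}=v_t\mathbb 1_{\{\sigma<t+k\}}$. Gradual decay, costs of returning, and random deadlines announced on arrival are also covered. Withdrawal without notice is not.

Let $m$ be the coordinatewise maximum of the options seen so far. The customer's value after the draw in period $t$ satisfies

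$$J_T(m)=m_T,\qquad J_t(m)=m_t\vee\big(\mathbb E J_{t+1}(m\vee Y_{t+1})-s\big), \tag{4}$$

and $\phi_1(u)=\mathbb E J_1(u\mathbf 1\vee Y_1)-s$. Working backward from $t=T$, define the *index* $I_t$ and a scalar function $H_t$ by

$$I_t(y)=\max_{t\le\sigma\le T}H_{t+1}\circ\cdots\circ H_\sigma(y_\sigma),\qquad H_t(x)=\mathbb E\big[x\vee I_t(Y_t)\big]-s, \tag{5}$$

where an empty composition is the identity. Let $W_t(u)=I_t(u\mathbf 1)$.

**Theorem 1.** *Let $Y_1,\dots,Y_T$ be independent.*

*(a) $J_t=I_t$. In particular, $J_t(y\vee y')=J_t(y)\vee J_t(y')$.*

*(b) The following policy is optimal. The customer holds one option, initially the fallback. After the draw in period $t$, he keeps whichever of the held option and $Y_t$ has the larger index $I_t$, and discards the other. He stops as soon as the held option $y$ satisfies $y_t=I_t(y)$.*

*(c) If $\mathbb E(Y_{t,t}-u)^+>s$ for all $t$, then*

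$$\xi_1(u)=\prod_{t=1}^T\mathbb P\big(Y_{t,\sigma}\le W_\sigma(u)\text{ for all }\sigma\ge t\big).$$

One might expect a high offer that expires soon and a modest offer that lasts to be worth more together than either is alone. Part (a) rules this out. Limited recall is equivalent to no recall once each alternative is replaced by its index.

### 4.2. Recall with Finite Memory

We now return to the model of Section 3. For $u\in[0,\check u]$, let $V_j^k(u)$ and $\pi_j^k(u)$ denote $\phi_1(u)$ and $\xi_1(u)$ when the horizon is $j$ and the memory is $k$. Set $V_j^k(u)=u$ for $j\le0$.

**Theorem 2.** *For every $G$, all $j,k\ge1$ and $u\in[0,\check u)$,*

$$\pi_j^k(u)=\prod_{i=1}^jG\big(V_{i-k}^k(u)\big),\qquad V_j^k(u)=\check u-\int_u^{\check u}\pi_j^k(z)\,dz. \tag{6}$$

*If $G$ has $n$ support points, given in order, then $H_1,\dots,H_T$ can be computed with $O(nkT)$ arithmetic operations and comparisons.*

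By comparison, a direct solution of (1) uses up to $n^{k-1}$ states per period. For $k\le T$, equation (6) reads

$$\pi_T^k(u)=G(u)^k\prod_{j=1}^{T-k}G\big(V_j^k(u)\big). \tag{7}$$

The last $k$ alternatives compete directly with the fallback. Each earlier one is measured against the value of starting afresh when it expires. For example, with uniform alternatives, $T=4$ and $k=2$,

$$\pi_4^2(u)=u^2\Big(\check u-\frac{\check u^2-u^2}{2}\Big)\Big(\check u-\frac{\check u^3-u^3}{3}\Big).$$

## 5. The Impact of Memory on the Optimal Mechanism

The strike prices and the cutoffs $\underline u,\hat u$ do not depend on $k$. Let $w(z)=\mathbb P(\lambda(u)>z)$, and let $\bar\Phi_\infty=p(\hat u)\bar F(\hat u)$ be the posted price revenue that Hu and Xiao obtain as $T\to\infty$.

**Proposition 1.** *For every $G$, the following hold.*

*(a) For $u\in[\underline u,\hat u]$,*

$$D(u)=\int_{\underline u}^u\pi_T^k(\lambda(\nu))\,d(-p(\nu)),\qquad \bar\Phi(T,k)=\bar\Phi_\infty+\int_0^{\check u}\pi_T^k(z)w(z)\,dz. \tag{8}$$

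*If an increase in $k$ lowers $\pi_T^k$ on $[0,\check u)$, then it lowers revenue and all deposits and benefits every customer type.*

*(b) Perfect recall minimizes $\pi_T^k$ on $[0,\check u)$, and hence minimizes revenue. If $T\le2k+1$, then $\pi_T^{k+1}\le\pi_T^k$ on $[0,\check u)$.*

### 5.1. When Memory Hurts the Seller

Raising $k$ by one has two effects on (7). The largest factor, $G(V_{T-k}^k(u))$, is replaced by the smallest, $G(u)$. The other factors in the product rise, since continued search has become more valuable. We must therefore compare a single loss with a number of gains that grows with $T$.

**Theorem 3.** *Let $G$ be positive, continuously differentiable and log-concave on $(0,\check u]$. Suppose that at least one of the following holds:*

*(i) $G$ is convex on $(0,\check u]$;*

*(ii) $\log(G/\bar G)$ is concave on $(0,\check u]$;*

*(iii) $k\,\bar G(\check u)\ge0.28$.*

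*Then $\pi_T^{k+1}\le\pi_T^k$ on $[0,\check u)$ for every $T$. In particular, $\bar\Phi(T,k+1)\le\bar\Phi(T,k)$.*

Condition (i) covers $G(v)=v^\alpha$ for $\alpha\ge1$, including the uniform distribution. Condition (ii) holds when $G$ agrees on $(0,\check u]$ with an exponential, logistic or Gumbel distribution function. Condition (iii) needs no shape restriction beyond log-concavity. It asks that memory be at least 28% of $1/\bar G(\check u)$, the mean length of a search without a deadline.

### 5.2. When Memory Helps the Seller

Without restrictions on $G$, no two memory lengths can be ranked for all horizons.

**Theorem 4.** *For any $1\le k<k'$, there is a horizon $T$ with the following property. For every $M$, there are a distribution $F$ as in Section 3 and a distribution $G$ with a continuous positive density such that, with $s=1/4$,*

$$\bar\Phi(T,k')>M\,\bar\Phi(T,k).$$

*For $k=1$ and $k'=2$, one can take $T=5$.*

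In the construction, the alternatives cluster at a few quality levels. Longer memory pushes the customer's acceptance thresholds past a common, moderately good level. He then rejects offers that a more forgetful customer accepts, and so returns more often. Both revenues are small in these examples; the result concerns their ratio.

### 5.3. Memory versus Horizon

Hu and Xiao (2025, Proposition 5) prove that $\bar\Phi(T,k)-\bar\Phi_\infty=O(\gamma^T)$. We obtain a matching lower bound and the dependence on memory.

**Theorem 5.** *Fix $F$, $G$ and $s$, and suppose $G$ has a derivative $g(\check u)>0$ at $\check u$. There are constants $0<c\le C$ such that, for all $1\le k\le T$,*

$$c\,\frac{\gamma^T}{k}\le\bar\Phi(T,k)-\bar\Phi_\infty\le C\,\frac{\gamma^T}{k}.$$

*Moreover, as $k\to\infty$, uniformly over $T\ge k$,*

$$\bar\Phi(T,k)-\bar\Phi_\infty=(1+o(1))\,\frac{\bar F(\hat u)}{g(\check u)}\,\frac{\gamma^{T+1}}{k}.$$

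Thus the reversal in Theorem 4 is bounded in any fixed market of this kind. Once memory is long, doubling it roughly halves the seller's gain.

## 6. Conclusion

Search with finite memory has a one-dimensional solution, which makes the optimal deposits and revenue explicit. The seller prefers a forgetful customer under the conditions of Theorem 3, but not in general. We have not settled whether log-concavity of $G$ alone suffices. For instance, Theorem 3 need not apply to truncated normal alternatives when both memory and the search cost are small.

## Appendix A. Proofs

### Proof of Theorem 1

(a) We use backward induction; the claim is immediate at $T$. Each $H_t$ is increasing and hence commutes with finite maxima. Therefore (5) gives

$$I_t(y\vee y')=I_t(y)\vee I_t(y'),\qquad I_t(y)=y_t\vee H_{t+1}(I_{t+1}(y)). \tag{A.1}$$

If $J_{t+1}=I_{t+1}$, then by (4),

$$J_t(m)=m_t\vee\big(\mathbb E[I_{t+1}(m)\vee I_{t+1}(Y_{t+1})]-s\big)=m_t\vee H_{t+1}(I_{t+1}(m))=I_t(m).$$

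(b) We show by backward induction that the policy earns $I_t(y)$ when it holds $y$ after the draw in period $t$. This is clear if it stops, as it always does at $T$. Otherwise it earns

$$\mathbb E[I_{t+1}(y)\vee I_{t+1}(Y_{t+1})]-s=H_{t+1}(I_{t+1}(y)),$$

which equals $I_t(y)$ by (A.1) because $y_t<I_t(y)$. Optimality follows from (a).

(c) Primes denote right derivatives. The functions $H_t$ and $W_t$ are increasing, convex and 1-Lipschitz, so the chain rule holds for right derivatives. For $z$ in a right neighborhood of $u$,

$$H_t(W_t(z))\ge\mathbb E[z\vee Y_{t,t}]-s>z.$$

Hence $W_{t-1}=H_t\circ W_t$ and $\phi_1=W_0$ there. Since $H_t'(x)=\mathbb P(I_t(Y_t)\le x)$,

$$W_{t-1}'(u)=W_t'(u)\,\mathbb P\big(I_t(Y_t)\le W_t(u)\big).$$

Suppose $W_t'(u)>0$. For $\sigma\ge t$, let $K=H_{t+1}\circ\cdots\circ H_\sigma$. Then $W_t=K\circ W_\sigma$ on that neighborhood, so $K'(W_\sigma(u))>0$. It follows that $K(x)\le W_t(u)$ if and only if $x\le W_\sigma(u)$. By (5),

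$$W_{t-1}'(u)=W_t'(u)\,\mathbb P\big(Y_{t,\sigma}\le W_\sigma(u)\text{ for all }\sigma\ge t\big).$$

This identity also holds when $W_t'(u)=0$, as both sides vanish. Iterating from $W_T'=1$ proves (c). □

We next record some properties of the finite-memory values.

**Lemma A1.** *On $[0,\check u]$, each $V_j^k$ is increasing and convex, and:*

*(a) $V_j^k(\check u)=\check u$, $\;u\le V_j^k(u)\le V_{j+1}^k(u)\le\check u$, and $V_j^k\le V_j^{k+1}$;*

*(b) $V_{j+1}^k\ge V_j^k\circ V_1^k$ for $j\ge0$.*

*Proof.* Suppose $H_\sigma(\check u)=\check u$ for all $\sigma>t$. These functions are increasing and 1-Lipschitz, so $H_\sigma(x)\le x\vee\check u$. Then $v_t\le I_t(Y_t)\le v_t\vee\check u$, and $H_t(\check u)=\mathbb E[\check u\vee v]-s=\check u$. By induction, every $H_t$ fixes $\check u$.

Let $h_j=H_{T-j+1}$, which does not depend on $T$ by stationarity. The proof of Theorem 1(c) gives $V_j^k=h_j\circ\cdots\circ h_1$ on $[0,\check u]$, with $V_j^k(u)\ge u$. This proves monotonicity in $u$, convexity, and $V_j^k(\check u)=\check u$. The customer can leave an extra period or extra memory unused, which gives the rest of (a).

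For (b), recall that $h_j(x)=\mathbb E[x\vee I]-s$. By Theorem 1(a), $I$ is the value of holding only a fresh alternative with $j-1$ draws left. This value increases in $j$, so $h_{j+1}\ge h_j$. Therefore

$$V_{j+1}^k=(h_{j+1}\circ\cdots\circ h_2)\circ h_1\ge(h_j\circ\cdots\circ h_1)\circ h_1=V_j^k\circ V_1^k.\qquad\square$$

### Proof of Theorem 2

Theorem 1(c) applies for $u<\check u$, and $W_\sigma(u)=V_{T-\sigma}^k(u)$ decreases in $\sigma$. The binding condition on alternative $t$ is thus the one in its last available period, $\min\{T,t+k-1\}$. That condition is $v_t\le V_{T-t+1-k}^k(u)$. Substituting $i=T-t+1$ gives the first equation in (6). The second follows by integration, using $V_j^k(\check u)=\check u$.

Now let $G$ have $n$ support points. Then $H_t$ is piecewise linear, with kinks at the $n$ values of $I_t(Y_t)$, and these are ordered like the values of $v_t$. They are obtained by at most $k$ applications of (A.1). We start from $I_{t+k}(Y_t)=W_{t+k}(0)$, or from $I_T(Y_t)=v_t$ if $t+k>T$. Each application evaluates a function with $n$ sorted kinks at $n$ sorted points, which takes $O(n)$ operations by merging. Forming $H_t$ and $W_{t-1}(0)$ takes another $O(n)$. □

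### Proof of Proposition 1

(a) We have $\phi_1(\lambda(u))-\phi_1(0)=\int_{\underline u}^u\pi_T^k(\lambda(\nu))\,d\lambda(\nu)$. Substituting this into (2) gives the deposit formula.

The function $z\vee\phi_1(z)$ has right derivative $\pi_T^k$ on $[0,\check u)$ and equals $z$ on $[\check u,1]$. Hence (3) equals

$$\int_0^{\check u}\pi_T^k(z)w(z)\,dz+\mathbb E(\lambda(u)-\check u)^+.$$

The last term is $\bar F(\hat u)(\hat u-\check u)=\bar\Phi_\infty$.

Since $p$ is decreasing, both expressions in (8) are increasing in $\pi_T^k$. In the three ranges of types, the customer's utility is $\phi_1(0)$, $\phi_1(\lambda(u))-D(u)$ and $u-p(\hat u)-D(\hat u)$. Each rises when $k$ rises and deposits fall.

(b) Every factor in (6) is at least $G(u)$, and $\pi_T^T(u)=G(u)^T$. For the second claim, the case $T\le k$ is an equality. For $T>k$,

$$\pi_T^k=G^k\prod_{j=1}^{T-k}G(V_j^k),\qquad \pi_T^{k+1}=G^k\prod_{j=1}^{T-k}G(V_{j-1}^{k+1}). \tag{A.2}$$

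If $j\le k+1$, then $V_{j-1}^{k+1}=V_{j-1}^k\le V_j^k$, so the products can be compared term by term. □

### Proof of Theorem 3

Write $a_j=V_j^k$ and $b_j=V_j^{k+1}$, and define

$$\Delta_n(u)=\sum_{j=1}^n\big[\log G(a_j(u))-\log G(b_{j-1}(u))\big],$$

with $\Delta_n=0$ for $n\le0$. By (A.2) and right-continuity at zero, it suffices to show that $\Delta_n\ge0$ on $(0,\check u)$ for every $n$.

We use the standard summation-by-parts argument for weak majorization. Let $\psi$ be increasing, concave and differentiable. Let $x_1\le\dots\le x_n$ and $S_m=\sum_{j\le m}(x_j-y_j)$. If $S_m\ge0$ for $m<n$, then

$$\begin{aligned}\sum_{j=1}^n[\psi(x_j)-\psi(y_j)]&\ge\sum_{j=1}^n\psi'(x_j)(x_j-y_j)\\&=\sum_{m<n}[\psi'(x_m)-\psi'(x_{m+1})]S_m+\psi'(x_n)S_n\ \ge\ \psi'(x_n)S_n.\end{aligned} \tag{A.3}$$

**Cases (i) and (iii).** Take $\psi=\log G$ and $S_m=\sum_{j=1}^m(a_j-b_{j-1})$. Since $S_m(\check u)=0$, it is enough to show that $-S_m'(z)\ge0$ for $z\in(0,\check u)$. Below, all functions are evaluated at $z$.

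By (6) and $b_i\ge a_i$, we have $b_j'\ge G(z)a_{j-1}'$ for $j\ge1$. Thus $-S_m'\ge\sum_{j=0}^{m-1}e_j$, where $e_0=\bar G(z)$ and

$$e_j=G(z)a_{j-1}'-a_{j+1}'=a_{j-1}'\big[G(z)-G(a_{j-k})G(a_{j+1-k})\big],\qquad j\ge1.$$

The bracket decreases in $j$. Hence the partial sums of $e_j$ first rise and then fall, and they are all nonnegative if their limit is. Let $A=\sum_{j\ge0}a_j'$, which is finite because $a_j'\le\gamma^j$. The limit equals $2-\bar G(z)A$, so it remains to prove

$$\bar G(z)A\le2. \tag{A.4}$$

Under (i), Lemma A1(b) and convexity of $a_j$ give $a_{j+1}-a_j\ge a_j'\,(a_1-z)$. Summing over $j$ yields $A\,(a_1-z)\le\check u-z$. Since $\bar G$ is concave and nonnegative on $[z,\check u]$,

$$a_1-z=\int_z^{\check u}\bar G(x)\,dx\ge\tfrac12\bar G(z)(\check u-z).$$

This proves (A.4).

Under (iii), we use $a_j'=G(z)^j$ for $j\le k$ and $a_j'\le G(z)^k\gamma^{j-k}$ for $j\ge k$. Then

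$$\bar G(z)A\le1+\frac{G(z)^k(\gamma-G(z))}{1-\gamma}\le1+\frac{\gamma^{k+1}}{k(1-\gamma)}\Big(\frac{k}{k+1}\Big)^{k+1}\le1+\frac{e^{-1-x}}{x},$$

where $x=k(1-\gamma)$. The second inequality maximizes over the value of $G(z)$. Since $x\ge0.28>e^{-1.28}$, (A.4) holds again.

**Case (ii).** Let $\Gamma(x)=\int_0^x\bar G$ and $\psi=\log G\circ\Gamma^{-1}$. Then $\psi'(\Gamma(x))$ is the derivative of $\log(G/\bar G)$ at $x$, so $\psi$ is increasing and concave. Now put

$$S_m=\sum_{j=1}^m[\Gamma(a_j)-\Gamma(b_{j-1})].$$

Write $x^-=\max\{-x,0\}$. We claim that

$$\Delta_i(z)\ge0\text{ for all }i<m\quad\Longrightarrow\quad -S_m'(z)\ge-\Delta_m(z)^-. \tag{A.5}$$

To prove this, fix $z$. For $\theta\in[0,1]$, define

$$c_j=G(a_{j+1})^{1-\theta}G(b_j)^\theta,\qquad r_j=\prod_{i=1}^jc_{i-k-1},\qquad \Sigma(\theta)=\sum_{j=0}^{m-1}r_j(1-c_j).$$

The $c_j$ lie in $(0,1)$ and increase in $j$, while the $r_j$ decrease. By (6), $r_j=a_j'$ at $\theta=0$ and $r_j=b_j'$ at $\theta=1$. Since $a_{j+1}'\le a_j'$,

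$$-S_m'=\sum_{j=0}^{m-1}\big[\bar G(b_j)b_j'-\bar G(a_{j+1})a_{j+1}'\big]\ge\Sigma(1)-\Sigma(0).$$

We have $\partial_\theta\log c_j=\Delta_j-\Delta_{j+1}$ and $\partial_\theta\log r_j=-\Delta_{j-k}$. Hence

$$\Sigma'(\theta)=\sum_{j=0}^{m-1}\big[r_jc_j(\Delta_{j+1}-\Delta_j)-r_j(1-c_j)\Delta_{j-k}\big].$$

The coefficient of $\Delta_m$ is $r_{m-1}c_{m-1}\in[0,1]$. For $1\le i<m$, the coefficient of $\Delta_i$ is at least

$$r_{i-1}c_{i-1}-r_ic_i-r_{i+k}(1-c_{i+k})\ge r_{i-1}c_{i-1}-r_i=r_{i-1}(c_{i-1}-c_{i-k-1})\ge0,$$

where we used $r_{i+k}(1-c_{i+k})\le r_i(1-c_i)$. Thus $\Sigma'\ge-\Delta_m^-$, which proves (A.5).

We finish by induction on $n$. Suppose $\Delta_i\ge0$ on $(0,\check u)$ for all $i<n$. Integrating (A.5) gives $S_m\ge0$ for $m<n$ and $S_n(u)\ge-\int_u^{\check u}\Delta_n^-$. Fix $u_0\in(0,\check u)$. By (A.3),

$$\Delta_n(u)^-\le\psi'(\Gamma(u_0))\int_u^{\check u}\Delta_n(z)^-\,dz,\qquad u\in[u_0,\check u).$$

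Since $\Delta_n$ is bounded on this interval, Gronwall's inequality gives $\Delta_n^-=0$ there. As $u_0$ is arbitrary, the induction is complete. □

### Proof of Theorem 4

Set

$$d=k'-k,\quad n=d+1,\quad N=n(k'-1),\quad t=N+k'-1,\quad \ell=nd-1,\quad T=t+\ell+k.$$

Then $N\ge k+1$, and $T=5$ when $(k,k')=(1,2)$. For $0<\varepsilon<1/(2N+2)$, put $q=\varepsilon^{n+1}$ and $\eta=2(N+1)\varepsilon^t$. Note that $\varepsilon^t=q^{k'-1}$ and $\eta<\varepsilon^{t-1}<1$.

*Step 1: The instance.* Define

$$Q(y)=\begin{cases}1/2,&0\le y\le\eta;\\ \varepsilon,&\eta<y\le1;\\ q,&y>1.\end{cases}$$

For $\kappa\in\{k,k'\}$, let $C_j^\kappa(y)=y$ for $j\le0$. For $j\ge1$, let

$$P_j^\kappa(y)=\prod_{i=1}^jQ\big(C_{i-\kappa}^\kappa(y)\big),\qquad C_j^\kappa(y)=\int_0^yP_j^\kappa(x)\,dx.$$

For $j\ge0$, the function $C_j^\kappa$ is continuous and strictly increasing, and $C_j^\kappa(y)\ge q^jy$. Since $Q$ is decreasing,

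$$Q\big(C_{j+1-\kappa}^\kappa(y)\big)\,C_j^\kappa(y)\le C_{j+1}^\kappa(y)\le\tfrac12C_j^\kappa(y). \tag{A.6}$$

Let $y_i$ solve $C_i^{k'}(y_i)=1$. Then $1=y_0<y_1<\dots<y_N$ and $y_i\le q^{-i}$.

Set $G(z)=Q(y_N(1-2z))$ on $[0,1/2]$, and put the remaining mass $1/2$ at $v=1$. With $s=1/4$, we have $\check u=1/2$. Comparing the recursion above with (6) gives, for $y=y_N(1-2z)$ and $z\in[0,1/2)$,

$$\pi_j^\kappa(z)=P_j^\kappa(y),\qquad V_j^\kappa(z)=\frac12-\frac{C_j^\kappa(y)}{2y_N}.$$

*Step 2: $C_N^k(y_N)>1$.* The distribution $G$ has atoms at $0$ and at $x^*=(1-\eta/y_N)/2<\check u$. By Lemma A1(a), $C_{N-k}^k(y_N)\ge C_N^{k'}(y_N)=1>\eta$. That is, $V_{N-k}^k(0)<x^*$.

Consider horizon $N$, memory $k$ and fallback $0$. With positive probability, $v_1=x^*$ and $v_2=\dots=v_k=0$. On this event, searching beyond period $k$ is worth $V_{N-k}^k(0)$, which is less than stopping. Hence an optimal policy, with positive probability, stops before period $N$ with an option worth some $x<\check u$.

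A customer with memory $k'$ can copy this policy but draw once more whenever it stops in this way. The option is still available to him, so he gains $\mathbb E(v-x)^+-s>0$. Therefore $V_N^{k'}(0)>V_N^k(0)$, which is the claim.

*Step 3: $C_t^{k'}(y_N)\le\eta$.* Let $\tilde y$ solve $C_{N-1}^{k'}(\tilde y)=\eta$. We bound the integral of $P_t^{k'}$ over sets that cover $(0,y_N]$.

- On $(0,\tilde y]$, the integral is $C_t^{k'}(\tilde y)\le\eta/2$, by (A.6).
- For $\tilde y<y\le1$, all $t$ factors are at most $\varepsilon$, because $t-k'=N-1$. The integral is at most $\varepsilon^t$.
- On $(y_{i-1},y_i]$ with $1\le i\le N$, there are $i+k'-1$ factors equal to $q$. The integral is at most $q^{-i}q^{i+k'-1}=\varepsilon^t$.

The total is at most $\eta/2+(N+1)\varepsilon^t=\eta$.

*Step 4: $C_{t+\ell}^k(y_N)>\eta$.* By Step 2, there is $y^*<y_N$ with $C_N^k(y^*)=1$. Apply the left inequality of (A.6) at $y^*$ for $j=N,\dots,t+\ell-1$. At most $k-1$ of the multipliers equal $q$, and the others are at least $\varepsilon$. Thus

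$$C_{t+\ell}^k(y_N)\ge C_{t+\ell}^k(y^*)\ge\varepsilon^{t+\ell-N+n(k-1)}=\varepsilon^{t-1}>\eta.$$

*Step 5: Return probabilities.* By Steps 2 and 4, at least $N+k$ factors of $P_T^k(y_N)$ equal $q$, and all are at most $\varepsilon$. In $P_T^{k'}(y_N)$, at most $N+k'-1$ factors equal $q$. By Step 3, at most $t+k'-1$ of its factors are below $1/2$. Hence

$$\frac{\pi_T^{k'}(0)}{\pi_T^k(0)}\ge\frac{2^{-T}\varepsilon^{t+k'-1+n(N+k'-1)}}{\varepsilon^{T+n(N+k)}}=\frac{2^{-T}}{\varepsilon}.$$

Choose $\varepsilon$ so that this exceeds $M$.

*Step 6: Revenue.* Let $F$ be exponential with rate $\beta$, truncated to $[0,1]$. It has an increasing failure rate, and $w(z)\le\bar F(z)\le e^{-\beta z}$. Moreover,

$$\int_0^1w(z)\,dz=\mathbb E\lambda(u)^+\ge\beta^{-1}\bar F(1/\beta)\sim\frac1{e\beta}.$$

So the probability density proportional to $w$ concentrates at $0$ as $\beta\to\infty$. Also $\bar\Phi_\infty=\int_{\check u}^1w$. By (8) and right-continuity of $\pi_T^\kappa$, the revenue ratio converges to $\pi_T^{k'}(0)/\pi_T^k(0)>M$. Fix a large $\beta$.

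Finally, suppose $v$ is coupled with $\tilde v$ so that $\mathbb E|v-\tilde v|\le\delta$. Each $J_t$ is 1-Lipschitz in the maximum norm, so backward induction in (4) shows that replacing $v$ by $\tilde v$ changes $\phi_1$ by at most $T\delta$. Each revenue in (3) then changes by at most $2T\delta$. We may therefore replace $G$ by a distribution with a continuous positive density and keep the strict inequality. □

### Proof of Theorem 5

By (6), $\pi_j^k\le\gamma^j$, and hence $\check u-V_j^k(z)\le\gamma^j(\check u-z)$. Define

$$\Pi(z)=\prod_{j\ge1}\frac{G(\check u-\gamma^j(\check u-z))}{\gamma}.$$

Equation (7) gives

$$\Pi(z)\Big(\frac{G(z)}{\gamma}\Big)^k\le\gamma^{-T}\pi_T^k(z)\le\Big(\frac{G(z)}{\gamma}\Big)^k.$$

By (8), it follows that $L_k\le k\gamma^{-T}(\bar\Phi(T,k)-\bar\Phi_\infty)\le U_k$, where

$$L_k=k\int_0^{\check u}\Big(\frac{G(z)}{\gamma}\Big)^k\Pi(z)w(z)\,dz,\qquad U_k=k\int_0^{\check u}\Big(\frac{G(z)}{\gamma}\Big)^kw(z)\,dz.$$

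Neither bound depends on $T$.

Since $G$ is increasing and $0<g(\check u)<\infty$, there are $\alpha_1,\alpha_2>0$ such that

$$1-\alpha_1(\check u-z)\le G(z)/\gamma\le e^{-\alpha_2(\check u-z)},\qquad z\in[0,\check u].$$

The left inequality gives $\Pi(z)\ge1-\alpha_1(\check u-z)\gamma/(1-\gamma)$, so $\Pi(z)\to1$ as $z\uparrow\check u$. Also $w(z)\to\bar F(\hat u)>0$. In particular, $L_k>0$ for every $k$.

Now substitute $z=\check u-x/k$. Both integrands are dominated by $e^{-\alpha_2x}$ and converge to $\bar F(\hat u)e^{-g(\check u)x/\gamma}$. By dominated convergence, $L_k$ and $U_k$ both tend to $\bar F(\hat u)\gamma/g(\check u)$. This proves the asymptotic formula. The uniform bounds hold with $c=\inf_kL_k>0$ and $C=\sup_kU_k<\infty$. □
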